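# A short proof of the sensitivity theorem for energy contracts in the Black model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cen, Bonnans and Christel studied multistage commodity contracts whose unit costs are Lipschitz functions of nondegenerate Black prices. Their main result holds for almost every forward curve and volatility vector: the optimal value is differentiable, any optimal strategy gives its gradient by a pathwise formula, and the estimates obtained by inserting optimal quantized strategies in this formula converge. We give a short proof based on one first-order expansion and one averaging operator. The average is taken under a measure that makes prices at different dates independent. For their second estimate, which differentiates the costs only at the nodes of the tree, we also assume that the cost derivatives are continuous almost everywhere, as they are for piecewise affine contracts. Without this assumption, that estimate can fail at every parameter along a sequence of optimal Gaussian grids.

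**Key-words:** sensitivity, stochastic programming, envelope theorem, quantization, change of measure

## 1 Motivation

Let $(\xi_k)_{0\le k<K}$ be a square integrable Markov process of commodity prices in $(0,\infty)^d$, with $\xi_0$ deterministic and natural filtration $(\mathcal F_k)$. The holder of a contract chooses adapted quantities $u_k\in\mathbb R^n$ so as to solve

$$
\begin{aligned}
\min_u\quad&\mathbb E\Big[\sum_{k=0}^{K-1}c_k(\xi_k)\cdot u_k\Big]\\
\text{subject to}\quad&u_k\in\mathfrak U_k,\quad x_{k+1}=x_k+A_ku_k,\quad x_0=0,\quad x_K\in\mathfrak X\quad\text{a.s.}
\end{aligned}
\tag{1}
$$

The costs $c_k:\mathbb R^d\to\mathbb R^n$ are Lipschitz and the matrices $A_k$ are deterministic. The sets $\mathfrak U_k$ are compact and convex, and $\mathfrak X$ is closed and convex. The feasible set $\mathcal U$ thus consists of the adapted processes with values in the compact convex set

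$$
B=\Big\{(a_k)\in\prod_k\mathfrak U_k:\ \sum_kA_ka_k\in\mathfrak X\Big\},
$$

which we assume nonempty.

To hedge the contract, one needs the derivatives of its value with respect to the parameters of the price model. For the Black model, Cen, Bonnans and Christel [3] express these derivatives through an optimal strategy and study their approximation on quantization trees. They prove that the derivative of the objective is continuous and apply Danskin's theorem in the weak topology. They then treat the discrete problems by smooth approximation of an optimal strategy, a diagonal argument, weak subsequences and Zador's theorem.

Our purpose is to replace this chain of arguments by two observations.

- Wherever the value is differentiable, a strategy with nearly optimal cost has nearly the right sensitivity. Convergence of the strategies themselves is not needed.
- Under the product of the marginal laws of the prices, averaging over the cells of the tree preserves both the constraints and adaptedness. This produces nearly optimal discrete strategies. The same averaging also produces the weights of the tree.

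The second observation repairs the feasibility step in [3, Lemma 4.6] as well (Remark 4.7).

Two statements of [3] need a qualification. Directional differentiability with respect to today's price requires a condition on $c_0$ (Remark 4.4). For the estimate that differentiates the costs only at the nodes, we assume that their derivatives are continuous almost everywhere, and Appendix A gives a counterexample without this assumption. The almost everywhere gradient formula, and the convergence of the estimate used by the algorithm of [3], are proved for all Lipschitz costs.

Both observations have precedents. The first is the envelope argument of Milgrom and Segal [7], applied to minimizing sequences as in Šmulian's differentiability criterion [12]. Derivatives of multistage linear programs are studied by Terça and Wozabal [13] through envelope theorems and by Guigues, Shapiro and Cheng [5] through duality. Lemaire, Pagès and Yeo [6] apply an envelope theorem to swing contracts. The change of measure in the second observation is Witsenhausen's static reduction [14]. Saldi, Yüksel and Linder [11] use it to prove that quantized policies are asymptotically optimal in team problems whose actions are constrained separately. Here it serves to preserve a constraint linking all dates. For convergence of discretized optimal values, see also Pennanen [9] and Bardou, Bouthemy and Pagès [2].

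Section 2 recalls the discrete problems, and section 3 the price model and the estimates. Section 4 states and proves the theorem, without using the appendix.

## 2 A review of the discrete problems

### 2.1 Quantization trees

A quantization tree [1] replaces each $\xi_k$ by a Borel function $\hat\xi_k^m$ of $\xi_k$ with finitely many values in $(0,\infty)^d$. These values are the *nodes* and their preimages are the *cells*. We discard cells of probability zero and take $\hat\xi_0^m=\xi_0$. Our only assumption on the sequence of trees is

$$
\hat\xi_k^m\to\xi_k\quad\text{in }L^2\text{ as }m\to\infty,\qquad 0\le k<K. \tag{2}
$$

The $L^2$-optimal trees of [3], with sizes tending to infinity, satisfy (2) because simple functions are dense in $L^2$. Their nodes are positive because each node of an optimal quantizer is the mean of its cell [4].

The tree assigns to a path of nodes $y=(y_0,\dots,y_{K-1})$ the weight

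$$
p^m(y)=\prod_{k=0}^{K-2}p_k^m(y_k,y_{k+1}),\qquad
p_k^m(a,b)=\mathbf P[\hat\xi_{k+1}^m=b\mid\hat\xi_k^m=a].
$$

We write $\mathbb E^m$ for the expectation of a function of $\hat\xi^m$ under these weights. It generally differs from $\mathbb E$, since $\hat\xi^m$ need not be Markov. By induction on $k$, however, the two agree on functions of a single $\hat\xi_k^m$.

### 2.2 Two approximations

Let $\mathcal U^m\subset\mathcal U$ be the set of feasible strategies adapted to $\hat{\mathcal F}_k^m=\sigma(\hat\xi_0^m,\dots,\hat\xi_k^m)$. The *quantization approximation* and the *scenario approximation* are

$$
v_Q^m=\min_{u\in\mathcal U^m}\mathbb E\Big[\sum_kc_k(\xi_k)\cdot u_k\Big],
\qquad
v_S^m=\min_{u\in\mathcal U^m}\mathbb E^m\Big[\sum_kc_k(\hat\xi_k^m)\cdot u_k\Big]. \tag{3}
$$

In the model below every path of nodes has positive probability, so $\mathcal U^m$ is a nonempty compact set of functions on the finite set of paths. We denote by $u_Q^m$ and $u_S^m$ arbitrary minimizers in (3). Strategies restricted to feedback form are covered in Remark 4.8.

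## 3 Price model

Let $Z_k=\sum_{s<k}W_s$, where the $W_s$ are independent with law $\mathcal N(0,\rho)$. The correlation matrix $\rho$ is nonsingular, which is the absolute continuity requirement of [3, Remark 3.1]. The parameter $\theta=(F,\sigma)$ ranges over $\Theta=(0,\infty)^{dK}\times(0,\infty)^d$, and

$$
\xi_k^i=\xi_k^i(\theta)=F_k^i\exp\big(\sigma^iZ_k^i-k(\sigma^i)^2/2\big),\qquad i=1,\dots,d. \tag{4}
$$

The filtration is that of $Z$, so $\mathcal U$ does not depend on $\theta$. Differentiating (4) gives $D_\theta\xi_k=J_k(\xi_k)$, whose only nonzero entries are

$$
\frac{\partial\xi_k^i}{\partial F_k^i}=\frac{\xi_k^i}{F_k^i},\qquad
\frac{\partial\xi_k^i}{\partial\sigma^i}=\xi_k^i\Big(\frac1{\sigma^i}\ln\frac{\xi_k^i}{F_k^i}-\frac{k\sigma^i}2\Big). \tag{5}
$$

By Rademacher's theorem, a locally Lipschitz map between Euclidean spaces is differentiable almost everywhere. We extend $Dc_k$ to a bounded Borel function on $\mathbb R^d$ and put $g_k=Dc_k\,J_k$. The *pathwise sensitivity* of a strategy $u$ and the *nodal estimate* are

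$$
\delta(u)=\mathbb E\Big[\sum_kg_k(\xi_k)^\top u_k\Big],\qquad
\delta_S^m=\mathbb E^m\Big[\sum_kg_k(\hat\xi_k^m)^\top(u_S^m)_k\Big].
$$

The estimate used by the algorithm of [3] is $\delta(u_Q^m)$, see [3, (31)–(32)]. The nodal estimate is [3, (33)–(34)]. For the latter only, we use the condition

$$
Dc_k\text{ is continuous at Lebesgue almost every point},\qquad 1\le k<K. \tag{H}
$$

It holds when each $c_k$ is $C^1$ outside a closed null set, and hence for all the contracts in the numerical tests of [3].

**Remark 3.1.** One can also quantize $Z_k$ optimally, with grid sizes tending to infinity, and substitute the result $\hat Z_k^m$ in (4), as in [2]. We call these *Gaussian trees*. Their weights do not depend on $\theta$, a property used implicitly in [3] when the discrete values are differentiated. Since $\hat Z_k^m=\mathbb E[Z_k\mid\hat Z_k^m]$, Jensen's inequality bounds every exponential moment of $\hat Z_k^m$ uniformly in $m$. As $\hat Z_k^m\to Z_k$ in $L^2$, these trees satisfy (2) at every $\theta$.

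## 4 Sensitivity analysis

Write $f(\theta,u)$, $v(\theta)$ and $U^*(\theta)$ for the objective, the optimal value and the solution set of (1). A sequence $(u^m)$ in $\mathcal U$ is *minimizing* at $\theta$ if $f(\theta,u^m)\to v(\theta)$. We call $\theta$ *regular* if $v$ is Fréchet differentiable at $\theta$ and $c_0$ is differentiable at $F_0$.

**Theorem 4.1.** *Consider problem (1), with Lipschitz costs, $B\ne\emptyset$, and prices (4) with $\rho$ nonsingular.*

*(i) The function $v$ is locally Lipschitz and almost every $\theta$ is regular. At a regular $\theta$,*

$$\nabla v(\theta)=\delta(u)\quad\text{for every }u\in U^*(\theta).$$

*(ii) If $c_0$ is differentiable at $F_0$, then $v$ has at $\theta$ the directional derivatives*

$$v'(\theta;h)=\min_{u\in U^*(\theta)}\delta(u)\cdot h.$$

*(iii) Fix any $\theta$ and any trees satisfying (2) at $\theta$. Then $v_Q^m$ and $v_S^m$ tend to $v(\theta)$. The sequences $(u_Q^m)$ and $(u_S^m)$ are minimizing, and each has a subsequence converging weakly in $L^2$ to an element of $U^*(\theta)$.*

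*(iv) If moreover $\theta$ is regular, then $\delta(u_Q^m)$ and $\delta(u_S^m)$ tend to $\nabla v(\theta)$. Under (H), so does $\delta_S^m$.*

In the numbering of [3], the four parts correspond to Corollary 4.4, formulas (21)–(22), Lemmas 4.6 and 4.8, and Corollaries 4.7 and 4.9.

### 4.1 A uniform expansion and its applications

The set $\mathcal U$ is bounded, closed and convex in $L^2$, and $f(\theta,\cdot)$ and $\delta$ are continuous linear maps on $L^2$. Every minimizing sequence therefore has a subsequence converging weakly to an optimal strategy. In particular, $U^*(\theta)\neq\emptyset$.

**Lemma 4.2.** *The function $v$ is locally Lipschitz. If $c_0$ is differentiable at $F_0$, then*

$$
f(\theta+h,u)=f(\theta,u)+\delta(u)\cdot h+o(|h|),\quad\text{uniformly in }u\in\mathcal U. \tag{6}
$$

*Proof.* On a closed ball in $\Theta$, the map $\theta\mapsto c_k(\xi_k(\theta))$ has an integrable Lipschitz constant of the form $be^{b|Z_k|}$. Since $B$ is bounded, the functions $f(\cdot,u)$ have a common Lipschitz constant on this ball, and so does their infimum $v$.

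For $k\ge1$ the variable $\xi_k(\theta)$ has a density, so $c_k$ is almost surely differentiable there. For $k=0$ this is assumed. The chain rule and dominated convergence give

$$
\mathbb E\big|c_k(\xi_k(\theta+h))-c_k(\xi_k(\theta))-g_k(\xi_k(\theta))h\big|=o(|h|).
$$

As $B$ is bounded, (6) follows. □

**Proposition 4.3.** *If $\theta$ is regular, then $\delta(u^m)\to\nabla v(\theta)$ for every minimizing sequence $(u^m)$ at $\theta$.*

*Proof.* Let $p$ be a cluster point of the bounded sequence $\delta(u^m)$. Apply (6) to the inequality $v(\theta+h)\le f(\theta+h,u^m)$ and pass to the limit along the corresponding subsequence. This gives

$$
v(\theta+h)\le v(\theta)+p\cdot h+o(|h|).
$$

Hence $(\nabla v(\theta)-p)\cdot h\le o(|h|)$, which forces $p=\nabla v(\theta)$. □

*Proof of Theorem 4.1 (i) and (ii).* By Lemma 4.2 and Rademacher's theorem, almost every $\theta$ is regular. Proposition 4.3, applied to constant sequences, completes (i).

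For (ii), the expansion (6) bounds the upper limit of $(v(\theta+th)-v(\theta))/t$, as $t\downarrow0$, by $\delta(u)\cdot h$ for every $u\in U^*(\theta)$. Choose $t_j\downarrow0$ realizing the lower limit, and $u^j\in U^*(\theta+t_jh)$. Then

$$
v(\theta+t_jh)=f(\theta,u^j)+t_j\,\delta(u^j)\cdot h+o(t_j)\ \ge\ v(\theta)+t_j\,\delta(u^j)\cdot h+o(t_j).
$$

The equality and the continuity of $v$ show that $(u^j)$ is minimizing at $\theta$. A subsequence thus converges weakly to some $u\in U^*(\theta)$, and the inequality shows that the lower limit is at least $\delta(u)\cdot h$. □

**Remark 4.4.** Some condition on $c_0$ is needed in (ii), because $v(\theta)=c_0(F_0)$ when $K=n=1$ and $B=\{1\}$. It suffices that $c_0$ have a directional derivative at $F_0$ along the $F_0$-component of $h$. With this derivative in the term $k=0$, (6) holds along the ray $th$ and the proof is unchanged. In particular, no condition is needed when today's price is held fixed.

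### 4.2 Convergence of the estimates

Fix $\theta$ and work on the path space of $\xi$. Let $\mu$ be the product of the laws of $\xi_0,\dots,\xi_{K-1}$. Let $r_k=r_k(\xi_k,\xi_{k+1})$ be the density of the law of $(\xi_k,\xi_{k+1})$ with respect to the product of its two marginals. It exists and is positive because the lognormal transition densities are positive. By the Markov property,

$$
\frac{d\mathbf P}{d\mu}=r:=\prod_{k=0}^{K-2}r_k>0.
$$

Thus $\mathbf P$ and $\mu$ have the same null sets and the same convergence in probability. Define

$$
\Pi^mY=\mathbb E_\mu\big[Y\mid\hat\xi_0^m,\dots,\hat\xi_{K-1}^m\big].
$$

Prices at different dates are independent under $\mu$. So if $Y$ depends only on the prices at a set $I$ of dates, then

$$
\Pi^mY=\mathbb E_\mu\big[Y\mid\hat\xi_k^m,\ k\in I\big]. \tag{7}
$$

**Lemma 4.5.** *The operator $\Pi^m$ maps $\mathcal U$ into $\mathcal U^m$, and $\Pi^mY\to Y$ in $L^1(\mu)$ for every $Y\in L^1(\mu)$.*

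*Proof.* Let $u\in\mathcal U$. Then $\Pi^mu$ takes values in $B$, since $B$ is closed and convex. By (7), $\Pi^mu_k$ is $\hat{\mathcal F}_k^m$-measurable.

The operators $\Pi^m$ are contractions of $L^1(\mu)$, so by density it suffices to prove convergence for $Y=\phi(\xi)$ with $\phi$ bounded and continuous. Since $\Pi^m$ fixes $\phi(\hat\xi^m)$, (2) gives

$$
\|\Pi^mY-Y\|_{L^1(\mu)}\le2\,\|\phi(\xi)-\phi(\hat\xi^m)\|_{L^1(\mu)}\to0.\qquad\square
$$

The next lemma is needed only for the scenario approximation. It uses Scheffé's lemma: if $X_m\to X$ in probability and $\mathbb E|X_m|\to\mathbb E|X|<\infty$, then $X_m\to X$ in $L^1$.

**Lemma 4.6.** *Let $\phi$ be a Borel map into $\mathbb R^n$ such that $\phi(\hat\xi_k^m)\to\phi(\xi_k)$ in $L^1(\mathbf P)$. Then*

$$
\sup_{u\in\mathcal U^m}\Big|\mathbb E^m[\phi(\hat\xi_k^m)\cdot u_k]-\mathbb E[\phi(\xi_k)\cdot u_k]\Big|\to0.
$$

*Proof.* Put $r^m=\prod_j\Pi^mr_j$. The event $\{\hat\xi^m=y\}$ has $\mu$-measure $\prod_j\mathbf P[\hat\xi_j^m=y_j]$, and on it (7) gives

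$$
\Pi^mr_j=\frac{p_j^m(y_j,y_{j+1})}{\mathbf P[\hat\xi_{j+1}^m=y_{j+1}]}.
$$

The measure $r^m\mu$ therefore gives this event the weight $p^m(y)$. In other words, $\mathbb E^m[\,\cdot\,]=\mathbb E_\mu[r^m\,\cdot\,]$ on functions of $\hat\xi^m$.

By Lemma 4.5, $r^m\to r$ in probability, so $r^m\phi(\hat\xi_k^m)\to r\phi(\xi_k)$ in probability. Since $\mathbb E^m$ and $\mathbb E$ agree at a single date,

$$
\mathbb E_\mu|r^m\phi(\hat\xi_k^m)|=\mathbb E|\phi(\hat\xi_k^m)|\longrightarrow\mathbb E|\phi(\xi_k)|=\mathbb E_\mu|r\phi(\xi_k)|.
$$

Scheffé's lemma gives convergence in $L^1(\mu)$. The claim follows because $B$ is bounded. □

*Proof of Theorem 4.1 (iii) and (iv).* Take $u^*\in U^*(\theta)$. Lemma 4.5 and dominated convergence give

$$
v(\theta)\le v_Q^m\le f(\theta,\Pi^mu^*)\to v(\theta),
$$

so $(u_Q^m)$ is minimizing. By (2), Lemma 4.6 applies to the Lipschitz maps $\phi=c_k$. The two objectives in (3) therefore differ on $\mathcal U^m$ by at most some $\varepsilon_m\to0$, and

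$$
|v_S^m-v_Q^m|\le\varepsilon_m,\qquad f(\theta,u_S^m)\le v_Q^m+2\varepsilon_m.
$$

Thus $(u_S^m)$ is minimizing too. With the observation opening section 4.1, this proves (iii). Proposition 4.3 then gives the first assertion of (iv).

Now assume (H) and let $k\ge1$. The map $g_k$ is almost surely continuous at $\xi_k$, so $g_k(\hat\xi_k^m)\to g_k(\xi_k)$ in probability. By (5), $|g_k(y)|\le b(1+|y|^{3/2})$ for some $b$, so this sequence is bounded in $L^{4/3}$. Hence

$$
g_k(\hat\xi_k^m)\to g_k(\xi_k)\quad\text{in }L^1(\mathbf P), \tag{8}
$$

and (8) is trivial for $k=0$. Lemma 4.6, applied to the columns of $g_k$, gives $\delta_S^m-\delta(u_S^m)\to0$. □

**Remark 4.7.** The proof of [3, Lemma 4.6] conditions each $u_k$ on $\hat{\mathcal F}_k^m$ under $\mathbf P$. This can violate the final constraint. Take $K=3$, $d=n=1$, the constraint $u_1+u_2=1$, and $u_1=1-u_2=\varphi(\xi_1)$ with $\varphi$ bounded and strictly increasing. Suppose that the cells are intervals and that date 2 has at least two. The probability of reaching its highest cell increases strictly with $\xi_1$, so on that cell

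$$\mathbb E[\varphi(\xi_1)\mid\hat{\mathcal F}_2^m]>\mathbb E[\varphi(\xi_1)\mid\hat{\mathcal F}_1^m].$$

The conditioned quantities then add up to less than 1. Under $\mu$, later cells carry no information about earlier prices, and the difficulty disappears.

**Remark 4.8.** The proof is unchanged if $u_Q^m$ and $u_S^m$ are optimal only up to errors tending to zero. It also covers the restriction to feedback strategies $u_k=\pi_k(x_k,\hat\xi_k^m)$ displayed in [3, (28)]. Indeed, the scenario approximation is driven by a finite Markov chain. Backward induction gives it an optimal strategy of this form, the minima being attained by compactness and lower semicontinuity. By (iii), these strategies are minimizing. The infimum of $f(\theta,\cdot)$ over feedback strategies therefore tends to $v(\theta)$, and Proposition 4.3 applies to its exact or asymptotic minimizers.

## A Appendix – The nodal estimate for general Lipschitz costs

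Corollary 4.9 of [3] asserts that $\delta_S^m$ converges to $\nabla v$ almost everywhere, without assuming (H). The following example shows that this fails for Gaussian trees. It is related to the failure of almost everywhere convergence for Riemann sums and translates of bounded functions, see Rudin [10] and Parrish and Rosenblatt [8].

**Proposition A.1.** *There are a problem (1) with Lipschitz costs and a sequence of Gaussian trees such that $\delta_S^m\not\to\nabla v(\theta)$ for every $\theta\in\Theta$.*

*Proof.* Take $K=d=2$, $\rho=I$, $n=1$, $B=\{(1,1)\}$ and $c_0=0$. Let $O\subset(0,\infty)$ be open, dense and of finite measure, and set

$$c_1(y)=\int_0^{y^1}\mathbf 1_O(t)\,dt.$$

Write $F=F_1^1$, $\sigma=\sigma^1$ and $s(z)=\exp(\sigma z^1-\sigma^2/2)$. There is only one strategy, so (6) shows that $v$ is differentiable everywhere, with

$$
\frac{\partial v}{\partial F}=\mathbb E\big[s(Z_1)\mathbf 1_O(Fs(Z_1))\big]<\mathbb E[s(Z_1)]=1.
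$$

Let $\Gamma_N$ be an optimal $N$-point grid for $Z_1\sim\mathcal N(0,I)$. Every rotation of it is also optimal. Call a grid *good* at $(F,\sigma)$ if $Fs(z)\in O$ for each of its nonzero points $z$.

For $z\ne0$, the map $T\mapsto Fs(Tz)$ on the circle of rotations is continuous and is constant on no arc. The preimage of $O$ is therefore open and dense. Intersecting finitely many such sets, we find a rotation of $\Gamma_N$ that is good at $(F,\sigma)$, and it stays good in a neighbourhood of that point. By compactness, there are finitely many rotations of $\Gamma_N$ such that one of them is good at each point of $[1/N,N]^2$. List these grids successively for $N=1,2,\dots$.

For every $\theta$, infinitely many grids in the list are good. Along them, the $F$-component of $\delta_S^m$ differs from $\mathbb E[s(\hat Z_1^m)]$ by at most a constant times $\mathbf P[\hat Z_1^m=0]$. This probability tends to zero, because $\hat Z_1^m\to Z_1$ in probability and $Z_1$ has no atom. By (2), the $F$-component tends to $1$ along these grids. □

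The argument in [3] uses no property of the grids beyond (2), so it cannot establish the assertion without a further hypothesis. We do not know whether (H) can be removed for grids optimized directly in the price variable. For Gaussian trees, the following weaker statement holds without (H).

**Proposition A.2.** *In the setting of Theorem 4.1, with Gaussian trees, every subsequence has a further subsequence along which $\delta_S^m\to\nabla v(\theta)$ for almost every $\theta$.*

*Proof.* Let $\xi_k(\theta,z)$ be given by (4) with $z$ in place of $Z_k$, and put

$$\gamma(\theta,z)=Dc_k(\xi_k(\theta,z))\,D_\theta\xi_k(\theta,z).$$

Fix a compact set $\Theta'\subset\Theta$. The first factor is bounded, and for fixed $\sigma$ a change of $z$ acts on it as a translation of $\ln F_k$. The second factor is jointly continuous. Since translations are continuous in $L^1_{\rm loc}$, the map $z\mapsto\gamma(\cdot,z)$ is continuous into $L^1(\Theta')$. Its norm is at most $be^{b|z|}$ for some $b$.

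The moment bounds of Remark 3.1 give uniform integrability, so by Fubini's theorem

$$
\int_{\Theta'}\mathbb E\big|\gamma(\theta,\hat Z_k^m)-\gamma(\theta,Z_k)\big|\,d\theta\to0.
$$

Every subsequence therefore has a further subsequence along which (8) holds for all $k$ and almost every $\theta$. In the proof of Theorem 4.1, condition (H) was used only to obtain (8). □
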